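# Composite shrinking projections for infinite systems of equilibrium problems in Hilbert spaces: the exact growth rate and the safe orders

Claude

*Autonomous unpublished manuscript*

**Abstract :** In this paper, we determine how far a shrinking projection algorithm for finitely many equilibrium problems and two closed, uniformly asymptotically regular mappings $T,S$ extends to countable systems. We work in Hilbert spaces, without an anchor term. Step $n$ composes $T^n$ with the first $N_n$ resolvents in a fixed linear order, where $N_n$ is nondecreasing and unbounded. For quasi-nonexpansive mappings in infinite dimension, and for any order, the algorithm solves every consistent problem if and only if $\sum N_n^{-2}=\infty$. We also find the exact criterion for totally asymptotically quasi-nonexpansive mappings with additive errors. For one explicit order and regular $N_n$, the threshold is sharp already for polyhedral feasibility problems. Finally, in every dimension at least two, we classify the orders for which no growth condition is needed.

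**Keywords :** shrinking projection method; infinite system of equilibrium problems; totally asymptotically quasi-nonexpansive mapping; order type

**2000 Mathematics Subject Classification :** 47H09; 47H10; 47J25

---

## 1 Introduction

The method published by Bregman [1] in 1967 finds a common point of convex sets by visiting them one after another. Composing one operator for each constraint is now a standard way to treat finite systems. We ask what remains of this device when the system is infinite.

Throughout, $E$ is a real Hilbert space, so that the Bregman distance of $f=\frac12\|\cdot\|^2$ is $D_f(x,y)=\frac12\|x-y\|^2$. Let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to C$ with fixed point set $F(T)\neq\emptyset$ is called

(1) *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$;

(2) *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$;

(3) *quasi-nonexpansive with tolerance* $\{l_n\}$, where $0\le l_n\to0$, if
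$$\|T^nx-p\|^2\le\|x-p\|^2+l_n,\qquad \forall n\ge1,\ x\in C,\ p\in F(T).$$

The case $l_n\equiv0$ is ordinary quasi-nonexpansiveness. Totally asymptotically quasi-nonexpansive mappings are defined with the error $v_n\zeta(\|x-p\|^2)+\mu_n$ in place of $l_n$, where $v_n,\mu_n\to0$ and $\zeta$ is continuous and increasing. On a bounded set they are exactly the mappings that satisfy (3) for some tolerance.

For $H:C\times C\to\mathbb R$, put $EP(H)=\{x\in C:H(x,y)\ge0\ \forall y\in C\}$.

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method. In 2011, Cholamjiak, Cho and Suantai [3] applied it in reflexive Banach spaces to a product of $N$ Bregman resolvents, with one cut for the whole product. In 2016, Bunpatcharacharoen [4] added two closed, uniformly asymptotically regular, Bregman totally asymptotically quasi-nonexpansive mappings:
$$\begin{cases}y_n=\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n-\beta_n)\nabla f(x_n)+\beta_n\nabla f(S^nx_n)\big),\\ u_n=Res^f_{H_N}\cdots Res^f_{H_1}T^ny_n,\\ C_{n+1}=\{v\in C_n:D_f(v,u_n)\le D_f(v,x_n)+\xi_n\},\\ x_{n+1}=proj^f_{C_{n+1}}u.\end{cases}\tag{1.1}$$
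Here $x_1=u$, and $\xi_n$ accounts for the errors of $T$ and $S$.

**Remark 1.1.** The cut in (1.1) does not account for the anchor term, and it can empty the feasible set. Take $C=\mathbb R$, $u=1$, $T=S=\mathrm{Id}$, $\xi_n=0$, $N=1$ and $H_1(x,y)=x(y-x)$, so that $u_n=y_n/2$. As long as $\alpha_n=1/10$, the iterates decrease towards $1/11$ and $C_{n+1}=(-\infty,x_{n+1}]$. Once $x_m<1/4$, the choice $\alpha_m=1/2$ gives $u_m>x_m$ and $C_{m+1}=\emptyset$. We therefore take $\alpha_n=0$.

Recently, Uba [5] treated countably many equilibrium problems by activating one bifunction at each step, each of them infinitely often. For a finite family used without cuts, Tseng [6] allowed cycles of growing length whose reciprocals have a divergent sum. We know of no exact convergence condition for products of growing length in (1.1).

In this paper, motivated by [3, 4], we study the following algorithm. Fix a linear order $\prec$ on $\mathbb N=\{1,2,\dots\}$ and a *schedule*, that is, a nondecreasing sequence of positive integers $N_n\to\infty$. Let $W_n$ be the product of the resolvents of $H_1,\dots,H_{N_n}$, applied in $\prec$-increasing order. Put
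$$\begin{cases}x_1=u\in C,\quad C_1=C,\\ y_n=(1-\beta_n)x_n+\beta_nS^nx_n,\\ u_n=W_nT^ny_n,\\ C_{n+1}=\{v\in C_n:\|v-u_n\|^2\le\|v-x_n\|^2+2l_n\},\\ x_{n+1}=P_{C_{n+1}}u.\end{cases}\tag{1.2}$$

Theorem 3.1 gives the exact condition on $N_n$ and $l_n$ in infinite dimension. It shows that the obvious extension $N_n=n$ can fail in every order. Theorem 3.2 shows, for one order and regular schedules, that the threshold persists without $T$ and $S$. Theorem 3.3 classifies the orders that allow every schedule. The positive results are proved for Hilbert spaces only. The counterexamples also limit any Bregman extension that includes the Hilbert case.

Several ingredients are known.

- The estimate of the length of a sweep is the usual one for cyclic projections; see Reich and Zalas [7, Lemma 3.1].
- That many small projections imitate a rotation is classical; see, for example, Kopecká and Paszkiewicz [8].
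- The curve through an orthonormal sequence comes from Hundal [9].
- Using a new direction at each step is a standard device in lower bounds; for projection methods compare Pang [10, Section 6].

## 2 Preliminaries

We impose the usual conditions on a bifunction $H$, for all $x,y,z\in C$:

(A1) $H(x,x)=0$;

(A2) $H(x,y)+H(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}H(tz+(1-t)x,y)\le H(x,y)$;

(A4) $H(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [11] *Under (A1)–(A4), for each $x\in E$ there is a unique $z=Res_Hx\in C$ with $H(z,y)+\langle z-x,y-z\rangle\ge0$ for all $y\in C$. The mapping $Res_H$ is firmly nonexpansive and $F(Res_H)=EP(H)$. In particular,*
$$\|Res_Hx-p\|^2+\|Res_Hx-x\|^2\le\|x-p\|^2,\qquad\forall p\in EP(H).$$

**Definition 2.2.** The data of (1.2) are *admissible* for $\{l_n\}$ if

- $T,S$ are closed, uniformly asymptotically regular and quasi-nonexpansive with tolerance $\{l_n\}$;
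- every $H_k$ satisfies (A1)–(A4);
- $0<\inf\beta_n\le\sup\beta_n<1$;
- $\Omega:=F(T)\cap F(S)\cap\bigcap_{k\ge1}EP(H_k)\ne\emptyset$.

The algorithm *succeeds* if $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $u$.

Write $R_k=Res_{H_k}$. The $n$th *sweep* is the sequence of points that leads from $T^ny_n$ to $u_n$. For $k\le N_n$, let $w_{n,k}$ be the point of this sweep to which $R_k$ is applied, and put
$$\sigma_n=\sum_{k\le N_n}\|R_kw_{n,k}-w_{n,k}\|^2.$$
With $d_n=u_n-x_n$, the $n$th cut reads
$$2\langle d_n,v-x_n\rangle\ge\|d_n\|^2-2l_n.\tag{2.1}$$
A vector $\nu$ is an *inner normal* of $C_n$ at $x\in C_n$ if $\langle\nu,v-x\rangle\ge0$ for all $v\in C_n$. Thus $x=P_{C_n}u$ exactly when $x-u$ is an inner normal at $x$.

If $T$ is closed and uniformly asymptotically regular, then
$$a_n\in C,\quad T^na_n\to w\ \text{ along a subsequence}\quad\Longrightarrow\quad Tw=w,\tag{2.2}$$
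because $T(T^na_n)\to w$ along the same subsequence.

**Lemma 2.3.** *For admissible data, (1.2) is well defined, the sweeps are uniformly bounded, and $x_n,y_n,u_n$ converge to one point $x^*\in F(S)$. For some constant $M$,*
$$\sum_n\|x_{n+1}-x_n\|^2<\infty,\qquad \sigma_n\le M\big(\|x_{n+1}-x_n\|+\sqrt{l_n}\big).\tag{2.3}$$
*The algorithm succeeds if and only if $x^*\in\Omega$.*

***Proof.*** Let $p\in\Omega$. The identity for the squared norm of a convex combination, the tolerances of $S,T$ and Lemma 2.1 give
$$\sigma_n+\beta_n(1-\beta_n)\|x_n-S^nx_n\|^2\le\|x_n-p\|^2-\|u_n-p\|^2+2l_n.\tag{2.4}$$
They also give $\|w_{n,k}-p\|^2\le\|x_n-p\|^2+2l_n$. By (2.4), the closed convex sets $C_n$ contain $\Omega$, so $\|x_n-u\|\le\|p-u\|$. For $m\ge n$,
$$\|x_m-x_n\|^2\le\|x_m-u\|^2-\|x_n-u\|^2.$$
Hence the series in (2.3) converges, and $x_n$ tends to a point $x^*$, which is the projection of $u$ onto $\bigcap C_n\supset\Omega$. This proves the last assertion.

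Since $x_{n+1}\in C_{n+1}$, we have $\|x_n-u_n\|\le2\|x_{n+1}-x_n\|+\sqrt{2l_n}$. Inserting this in (2.4) gives the bound on $\sigma_n$ and $S^nx_n\to x^*$. Thus $y_n\to x^*$, and $Sx^*=x^*$ by (2.2). □

**Lemma 2.4.** *Let $K\subset E$ be closed and convex, and let $C$ be a closed ball of radius $\rho>0$ centred at a point of $K$. Then $H(x,y)=\rho\,(\operatorname{dist}(y,K)-\operatorname{dist}(x,K))$ satisfies (A1)–(A4), $EP(H)=K\cap C$, and $Res_H=P_K$ on $C$.*

***Proof.*** The first two claims are immediate. For $x,y\in C$, the point $z=P_Kx$ lies in $C$, and $\langle x-z,y-z\rangle\le\langle x-z,y-P_Ky\rangle\le H(z,y)$. □

In the examples we therefore prescribe sets $K_k$ instead of bifunctions, and we always take $S=\mathrm{Id}$. An example in a closed subspace of $E$ is also an example in $E$.

For orthonormal vectors $a,b$ and $m\ge1$, put $\theta_i=\frac\pi2(1-\frac im)$ and
$$K^i=\{x:\langle x,a\rangle\cos\theta_i\le\langle x,b\rangle\sin\theta_i\},\qquad 0\le i\le m.$$
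We call $K^1,\dots,K^m$ the *fan from $a$ to $b$*. Note that $K^m=\{x:\langle x,a\rangle\le0\}$. To *place* the fan on a set of $m$ indices means to assign $K^1,\dots,K^m$ to them in $\prec$-increasing order.

**Lemma 2.5.** *(1) Each $K^i$ contains every $x$ with $\langle x,a\rangle=0\le\langle x,b\rangle$.*

*(2) Let $x\in K^{i-1}$ have nonnegative $a$- and $b$-coordinates. Then $P=P_{K^i}$ changes only these coordinates, keeps them nonnegative, and does not decrease the $b$-coordinate. Moreover,*
$$\|x\|^2-\|Px\|^2=\|x-Px\|^2\le\Big(\frac{\pi}{2m}\Big)^2\|x\|^2.$$

*(3) $P_{K^m}\cdots P_{K^1}a=c_mb$, where $c_m=\cos^m\frac{\pi}{2m}\ge1-\frac{\pi^2}{8m}$.*

***Proof.*** Part (1) is clear. Write the component of $x$ in the plane of $a,b$ as $\rho(b\cos\theta+a\sin\theta)$, with $0\le\theta\le\theta_{i-1}$. If $\theta\le\theta_i$, then $Px=x$. Otherwise $P$ adds $\rho\sin(\theta-\theta_i)(b\sin\theta_i-a\cos\theta_i)$, and the new polar coordinates are $(\rho\cos(\theta-\theta_i),\theta_i)$. This gives (2) and (3). □

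**Lemma 2.6.** *Let $Z$ be a Hilbert space, and let $A\subset Z\setminus\{0\}$ have finitely many points outside each ball about $0$. Let $\psi:A\to Z$ satisfy $\|\psi a\|\le\|a\|$, and suppose that every $\psi$-orbit leaves $A$. Then $\psi$ has a continuous extension $V:Z\to Z$ such that $\|Vz\|\le\|z\|$ and $(\kappa V)^nz\to0$ uniformly in $z\in Z$ and $\kappa\in[0,1]$.*

***Proof.*** Choose disjoint closed balls with centres $a\in A$ and radii $0<\rho_a\le\|a\|/2$. Put $Vz=(1-\|z-a\|/\rho_a)\psi a$ on the ball about $a$, and $V=0$ elsewhere. On that ball,
$$\|Vz\|\le\|a\|-2\|z-a\|\le\|z\|-\|z-a\|.$$
So $\|Vz\|\le\|z\|$, with strict inequality outside $A\cup\{0\}$. The balls are locally finite away from $0$, so $V$ is continuous.

Each $\kappa V$ maps $Z$ into the compact set $Y=\{0\}\cup\bigcup_a[0,\psi a]$. If $w$ is a cluster point of an orbit of $V$, then $\|V^kw\|$ is constant in $k$. Were $w\ne0$, its orbit would stay in $A$, which is excluded. Hence the continuous functions $(\kappa,z)\mapsto\|(\kappa V)^nz\|$ decrease pointwise to $0$ on $[0,1]\times Y$. Dini's theorem completes the proof. □

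## 3 Main Results

**Theorem 3.1.** *Fix a linear order $\prec$, a schedule $\{N_n\}$ and a tolerance $\{l_n\}$. If*
$$\sum_{n:\ N_n^2l_n\le c}\frac1{N_n^2}=\infty\qquad\text{for every }c>0,\tag{3.1}$$
*then (1.2) succeeds for all admissible data in every Hilbert space.*

*If (3.1) fails, then there are admissible data in $\ell^2$ for which $\{x_n\}$ converges to a point outside $\Omega$. One can take $C$ a ball, $S=\mathrm{Id}$, $T$ continuous and quasi-nonexpansive, and each $R_k$ equal on $C$ to the projection onto a half-space.*

***Proof.*** Firstly, assume (3.1). For each $c>0$, infinitely many $n$ satisfy both $N_n^2l_n\le c$ and $N_n^2\|x_{n+1}-x_n\|^2\le c$, since otherwise (2.3) would make the series in (3.1) converge. By (2.3), $N_n\sigma_n\to0$ along a subsequence.

By the Cauchy–Schwarz inequality, the $n$th sweep has length at most $\sqrt{N_n\sigma_n}$, and it ends at $u_n\to x^*$. So along this subsequence $T^ny_n$, $w_{n,k}$ and $R_kw_{n,k}$ tend to $x^*$, for every $k$. By (2.2) and the continuity of $R_k$, we get $x^*\in\Omega$.

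Now suppose that (3.1) fails for some $c$. Dilating an example of the stated kind by a factor $\lambda$ gives an example for the tolerance $\{\lambda^2l_n\}$. We may therefore assume $c=1800$.

**Step 1. A slowly escaping orbit.** Let $X$ be a Hilbert space with orthonormal basis $e_0,e_1,\dots$, and write $x^{(i)}=\langle x,e_i\rangle$. For integers $j\ge0$ and $0\le s\le1$, put
$$\gamma(j+s)=e_j\cos\frac{\pi s}2+e_{j+1}\sin\frac{\pi s}2 .$$
The curve $\gamma$ is a homeomorphism of $[0,\infty)$ onto its image. Let $\Gamma=\{r\gamma(\tau):r,\tau\ge0\}$, and define
$$(Qx)^{(i)}=\Big(x^{(i)}-\sup_{|j-i|\ge2}|x^{(j)}|\Big)_+ .$$
Two coordinates of $Qx$ whose indices differ by at least $2$ cannot both be positive, and each coordinate is $2$-Lipschitz. It follows that $Q$ is a continuous retraction of $X$ onto $\Gamma$, with $\|Qx\|\le\|x\|$.

Put $J_n=\lfloor\log_2(N_n+1)\rfloor$, $\tau_0=0$ and
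$$\tau_n=\tau_{n-1}+\min\Big\{\frac1{1+\tau_{n-1}},\ \frac{J_n-\tau_{n-1}}2\Big\}.$$
Then $\tau_{n-1}<\tau_n<J_n$, $\tau_n\to\infty$ and $\tau_n-\tau_{n-1}\to0$. If $\tau_n<J_n-1$, the minimum is its first entry. Hence
$$\sum_{n:\ \tau_n<J_n-1}4^{-\tau_n}\le\int_0^\infty(1+\tau)4^{-\tau}\,d\tau<\infty.\tag{3.2}$$

Let $\varphi$ map each $[\tau_{n-1},\tau_n]$ affinely and increasingly onto $[\tau_n,\tau_{n+1}]$. Define $U(r\gamma(\tau))=r\gamma(\varphi(\tau))$ and $T_0=UQ$. Then $T_0$ is continuous, $\|T_0x\|=\|Qx\|\le\|x\|$, $F(T_0)=\{0\}$ and $T_0^n=U^nQ$. In particular, $T_0^n(re_0)=r\gamma(\tau_n)$. Moreover,
$$\|T_0^{n+1}x-T_0^nx\|\le\frac\pi2\|x\|\sup_{\tau\ge\tau_n}(\varphi(\tau)-\tau),$$
so $T_0$ is uniformly asymptotically regular on bounded sets.

**Step 2. The resolvents bring the orbit back.** For $i\ge1$, place the fan from $e_i$ to $e_0$ on the indices $2^{i-1}\le k<2^i$. This defines all the sets $K_k$. At step $n$ the fans $1,\dots,J_n$ are present in full.

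Consider a sweep that starts at $r\gamma(\tau_n)$ with $r>0$, and let $j=\lfloor\tau_n\rfloor$, so that $j+1\le J_n$. By Lemma 2.5, all coordinates stay nonnegative and only the fans $i\in\{j,j+1\}$, $i\ge1$, move the point. A projection from another fan leaves $x^{(i)}$ unchanged and does not decrease $x^{(0)}$, so it preserves membership in each half-space of fan $i$. Thus Lemma 2.5(2) applies however the fans are interleaved.

Fan $i$ annihilates $x^{(i)}$ and lowers the squared norm by at most $\frac{\pi^2}22^{-i}r^2$. The total loss is positive, because the point moves, and it is at most $15\cdot2^{-\tau_n}r^2$. By positive homogeneity,
$$W_nT_0^n(re_0)=(1-\delta_n)re_0,\qquad 0<\delta_n\le\min\{1,\,15\cdot2^{-\tau_n}\},\tag{3.3}$$
with $\delta_n$ independent of $r$.

If $\tau_n\ge J_n-1$, then $\delta_n\le60/N_n$. If also $\delta_n^2\ge2l_n$, then $N_n^2l_n\le1800$. So (3.2) and the failure of (3.1) give
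$$\sum_{n:\ \delta_n^2\ge2l_n}\delta_n^2<\infty.\tag{3.4}$$

**Step 3. The intended iterates.** Let $u=e_0$, $r_1=1$ and
$$r_{n+1}=r_n-\frac{(\delta_n^2r_n^2-2l_n)_+}{2\delta_nr_n}\in[r_n/2,\,r_n].$$
By (2.1) and (3.3), the algorithm with $T=T_0$ on the unit ball of $X$ produces $x_n=r_ne_0$, while $\Omega=\{0\}$. If $r_n>1/2$ for all $n$, this is the required example.

Otherwise let $n_0$ be the first index with $r:=r_{n_0}\le1/2$. We shall freeze the $e_0$-coordinate at $r$. Let $Z$ be a Hilbert space with orthonormal basis $g_1,g_2,\dots$, put $E=X\oplus Z$, and replace $K_k$ by $K_k\oplus Z$.

Put $x_n=r_ne_0$ for $n\le n_0$. For $n\ge n_0$ we define points $x_n=re_0+z_n$ with $z_n\in\operatorname{span}\{g_i:i<n\}$. Call $n\ge n_0$ *idle* if $\delta_n^2r^2<2l_n$, and *active* otherwise. For idle $n$, put $x_{n+1}=x_n$. For active $n$, put
$$\lambda_n=\frac{\delta_nr}{1-r},\qquad \eta_n=2\lambda_n\|x_n-u\|,\qquad d_n=\lambda_n(x_n-u)+\eta_ng_n,$$
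$$s_n=\frac{\|d_n\|^2-2l_n}{2\eta_n},\qquad x_{n+1}=x_n+s_ng_n.$$
Here $0<\lambda_n\le\delta_n\le1$, and $d_n=-\delta_nre_0+b_n$ with $b_n=\lambda_nz_n+\eta_ng_n$.

Since $\|d_n\|^2=\frac54\eta_n^2$ and $2l_n\le\delta_n^2r^2\le\frac14\eta_n^2$, we have $0<s_n<\eta_n$. Hence $\|x_{n+1}-u\|^2\le(1+4\delta_n^2)\|x_n-u\|^2$. By (3.4), $z_n$ converges to $z^*=\sum_{n\text{ active}}s_ng_n$. For active $n$,
$$\|z_n+b_n-z^*\|^2-\|z_n-z^*\|^2=\|b_n\|^2-2\eta_ns_n=2l_n-\delta_n^2r^2\le0.\tag{3.5}$$

**Step 4. The mapping $T$.** For active $n$, put $a_{n,0}=z_n$ and $a_{n,n}=z_n+b_n$. These points are all distinct. Indeed, $s_n>0$, the last nonzero coordinate of $a_{n,n}$ is its $g_n$-coordinate $\eta_n$, and the $g_n$-coordinate of every $z_m$ is $0$ or $s_n$.

Choose further points $a_{n,i}$, $0<i<n$, near $z_n$ on the sphere with centre $z^*$ through $z_n$, keeping all points distinct. For an idle index $i$, put $b_i=a_{n,i}-z_n$ if $n$ is the next active index, and $b_i=0$ if there is none. In the first case $z_i=z_n$, and in the second $z_i=z^*$. We take the points so near $z_n$ that
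$$\delta_i^2r^2+\|b_i\|^2+2\|b_i\|\,\|z^*\|\le2l_i\qquad\text{for all idle }i.\tag{3.6}$$

By (3.5), Lemma 2.6 applies to $\psi(a_{n,i}-z^*)=a_{n,i+1}-z^*$, $0\le i<n$. It gives a mapping $V$ with
$$z^*+V^n(z_n-z^*)=z_n+b_n,\qquad\forall n\ge n_0.\tag{3.7}$$
Choose continuous $\kappa,\kappa':[0,\infty)\to[0,1]$ with $\kappa\kappa'=0$, $\kappa=1$ on $[r_{n_0-1},\infty)$ and $\kappa'=1$ on $[0,r]$. For $x\in X$ and $z\in Z$, define
$$T(x+z)=T_0x+z^*+\kappa(\|Qx\|)(z-z^*)+\kappa'(\|Qx\|)V(z-z^*).$$
This mapping is continuous, does not increase the distance to $z^*$, and has $F(T)=\{z^*\}$. Let $C$ be the closed ball with centre $z^*$ and radius $\|u-z^*\|$. It contains every $x_n$.

Along an orbit of $T$ the number $\|Qx\|$ is constant. So $z-z^*$ evolves under a single mapping $\kappa\,\mathrm{Id}$ or $\kappa'V$. Step 1, Lemma 2.6 and the inequality $\kappa^n(1-\kappa)\le1/n$ show that $T$ is uniformly asymptotically regular on $C$. The data are thus admissible, with $\Omega=\{z^*\}$.

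**Step 5. The algorithm produces the points $x_n$.** For $n<n_0$ we have $T^nx_n=T_0^nx_n$, so the claim holds up to $n_0$. Suppose that it holds up to some $n\ge n_0$. By (3.3) and (3.7), $u_n-x_n=-\delta_nre_0+b_n$.

The point $x_{n+1}$ satisfies every cut $i\le n$:

- If $i<n_0$, the cut involves only the $e_0$-coordinate, and $x_{n_0}$ satisfies it.
- If $i$ is idle, use (3.6), since $x_{n+1}-x_i\in Z$ has norm at most $\|z^*\|$.
- If $i$ is active, the cut is $\langle d_i,v-x_{i+1}\rangle\ge0$, and $x_{n+1}-x_{i+1}\perp d_i$.

So $x_{n+1}\in C_{n+1}$. If $n$ is idle, it follows that $P_{C_{n+1}}u=x_n=x_{n+1}$. If $n$ is active, then $d_n$ is an inner normal of $C_{n+1}$ at $x_{n+1}$. So is $x_n-u$, because it is an inner normal of $C_n$ at $x_n$ and is orthogonal to $g_n$. The combination
$$x_{n+1}-u=\Big(1-\frac{\lambda_ns_n}{\eta_n}\Big)(x_n-u)+\frac{s_n}{\eta_n}d_n$$
has nonnegative coefficients, so $x_{n+1}=P_{C_{n+1}}u$.

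Finally, $x_n\to re_0+z^*\notin\Omega$, since $r>0$. □

The mapping $T$ carried the point away in this example. In a suitable order, the resolvents can make the whole round trip themselves. Let
$$(q_1,q_2,\dots)=\big(1,\tfrac12,\tfrac14,\tfrac34,\tfrac18,\tfrac38,\tfrac58,\tfrac78,\dots\big),$$
and define the *dyadic order* by $j\prec k$ if and only if $q_j<q_k$.

**Theorem 3.2.** *Let $\prec$ be the dyadic order and $l_n\equiv0$. Suppose that the schedule satisfies $\sum N_n^{-2}<\infty$ and $m(k):=\#\{n:N_n=k\}=o(k)$. Then (1.2) fails for some admissible data on a ball in $\ell^2$ with $T=S=\mathrm{Id}$, where each $R_k$ acts as the projection onto a polyhedron.*

***Proof.*** Let $E=\mathbb R^2\oplus Z$, with $Z$ as above, and $u=e_0=(1,0)$. Let $L_k\subset\mathbb R^2$ be the line through $0$ at angle $2\pi q_k$. We shall take $K_k=L_k\oplus G_k$ with polyhedra $G_k\subset Z$.

Firstly, the planar part of the $n$th sweep multiplies $e_0$ by $1-\delta_n=\prod\cos(2\pi\Delta)$. Here $\Delta$ runs over the lengths of the intervals into which $q_1,\dots,q_{N_n}$ divide $[0,1]$. We have $\delta_n\in\{0,1\}$ if $N_n<8$. For $N_n\ge8$, the bound $\Delta\le2/N_n$ gives $0<\delta_n\le\min\{1,4\pi^2/N_n\}$. In this range $\delta_n$ is nonincreasing, because $\cos^2(\theta/2)\ge\cos\theta$.

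Put $r_1=1$ and $r_{n+1}=(1-\delta_n/2)r_n$. Then $r_n>0$, and $1-r_n$ is nondecreasing and eventually positive. Hence there is an $n_0$ with $N_{n_0}>N_{n_0-1}\ge8$ such that, for $r=r_{n_0}$ and $t=1-r$,
$$\sum_{n\ge n_0}\delta_n^2\le(t/18)^2,\qquad 24\,m(N_n)\,\delta_n\le t\quad\forall n\ge n_0.\tag{3.8}$$

Next, we define the intended iterates. Put $x_n=r_ne_0$ for $n\le n_0$. For $n\ge n_0$, let $a=a(n)$ be the first index with $N_a=N_n$, and let $\varepsilon_n=\delta_nr$. Put $h_n=g_n$ if $n=a$, and $h_n=g_n-\frac12g_{n-1}$ otherwise. Define
$$d_n=\frac{\varepsilon_n}t(x_a-u)+\frac{\varepsilon_n}4h_n,\qquad s_n=\frac{2\|d_n\|^2}{\varepsilon_n},\qquad x_{n+1}=x_n+s_ng_n.$$
Write $x_n=re_0+z_n$ and $d_n=-\varepsilon_ne_0+b_n$. If $\|z_a\|\le t/6$, then
$$\|b_n\|^2\le\big(\tfrac1{36}+\tfrac5{64}\big)\varepsilon_n^2\le\tfrac19\varepsilon_n^2,\qquad s_n\le3\varepsilon_n.$$
By induction and (3.8), these bounds and $\|z_n\|\le t/6$ hold for all $n\ge n_0$. Thus $z_n$ converges to some $z^*$.

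Next, we define the polyhedra. For $n\ge n_0$, the projection of $z_n$ onto the half-space
$$D_n=\{z\in Z:\langle b_n,z-z_n\rangle\ge\|b_n\|^2\}$$
is $z_n+b_n$. Let $G_k$ be the intersection of the sets $D_n$ with $n\ge n_0$ and $N_n=k$, or $Z$ if there are none. We have
$$\langle b_n,z_j-z_n\rangle=\begin{cases}\|d_n\|^2/2,& j>n,\\ \|d_{n-1}\|^2/4,& a(n)\le j<n.\end{cases}$$
In both cases this is at least $\varepsilon_n^2/4\ge\|b_n\|^2+\|b_n\|\|b_j\|$. So $D_n$ contains both $z_j$ and $z_j+b_j$ whenever $j\ge a(n)$ and $j\ne n$.

It follows that, for $j\ge n_0$, the projection onto $G_{N_j}$ sends $z_j$ to $z_j+b_j$, while the sets $G_k$ with $k<N_j$ contain both points. Therefore $W_jx_j=x_j+d_j$. Also $z^*\in K_k$ for all $k$. Let $C$ be the closed ball with centre $z^*$ and radius $\|u-z^*\|$. It contains every $x_n$.

Finally, we check by induction that the algorithm produces the points $x_n$. This is clear up to $n_0$, since $G_k=Z$ for $k<N_{n_0}$. The cuts $i<n_0$ involve only the $e_0$-coordinate, so all later points satisfy them. For $i\ge n_0$, the $i$th cut is $\langle d_i,v-x_{i+1}\rangle\ge0$, and all later points satisfy it with equality.

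Thus $x_{n+1}\in C_{n+1}$, and $d_a,\dots,d_n$ are inner normals there. So is $x_a-u$, since it is orthogonal to $x_{n+1}-x_a$. Put $\nu_i=\sum_{j=i}^n2^{i-j}s_j\in[0,6\varepsilon_n]$ for $a\le i\le n$. Then $x_{n+1}-x_a=\sum_{i=a}^n\nu_ih_i$, that is,
$$x_{n+1}-u=\Big(1-\frac4t\sum_{i=a}^n\nu_i\Big)(x_a-u)+\sum_{i=a}^n\frac{4\nu_i}{\varepsilon_n}d_i.$$
The coefficients are nonnegative by (3.8), so $x_{n+1}=P_{C_{n+1}}u$. The limit $re_0+z^*$ does not belong to $K_3$. □

We call an order *safe* for a class of data if (1.2) succeeds for every schedule, every tolerance and all admissible data in that class. As usual, $\omega$ and $\omega^*$ are the order types of the positive and of the negative integers. In a sum of order types, the left summand comes first.

**Theorem 3.3.** *Let $\prec$ be a linear order on $\mathbb N$.*

*(1) If $\dim E=\infty$, then $\prec$ is not safe for the class of all data in $E$.*

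*(2) If $2\le\dim E<\infty$, then $\prec$ is safe for all data in $E$ if and only if it is a well-order.*

*(3) If $2\le\dim E<\infty$, then $\prec$ is safe for the data with $T=\mathrm{Id}$ if and only if it has no subset of type $\omega^*+\omega^*$.*

*(4) If $\dim E=\infty$, then $\prec$ is safe for the data with $T=\mathrm{Id}$ if and only if it has no subset of type $\omega^*+\omega^*$ or $\omega^*+\omega$.*

***Proof.*** Part (1) is Theorem 3.1 with $N_n=n$.

Firstly, we prove a claim. *Let $I$ be a nonempty well-ordered interval of $(\mathbb N,\prec)$. Suppose that the point $a_n$ at which the $n$th sweep enters $I$ tends to $w$ along a subsequence. Then $R_kw=w$ for all $k\in I$, and the point at which the sweep leaves $I$ tends to $w$ along the same subsequence.*

Suppose that some $k\in I$ has $R_kw\ne w$, and take the $\prec$-least one. The resolvents of $I$ that precede $R_k$ are nonexpansive and fix $w$, so $\|w_{n,k}-w\|\le\|a_n-w\|\to0$. Since $\sigma_n\to0$, we get $R_kw=w$, a contradiction. The second assertion now follows from nonexpansiveness.

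Next, we prove sufficiency in (2)–(4). By Lemma 2.3, we must show that $T$ and all $R_k$ fix $x^*$.

In (2), a subsequence of $\{T^ny_n\}$ converges to some $w$, and $Tw=w$ by (2.2). The claim with $I=\mathbb N$ shows that all $R_k$ fix $w$ and that $w=\lim u_n=x^*$.

In (3) and (4), the sweeps start at $y_n\to x^*$. Fix $k$. If $\{j:j\preceq k\}$ is well-ordered, the claim gives $R_kx^*=x^*$. Otherwise this set contains a copy of $\omega^*$, and we consider $I=\{j:j\succeq k\}$.

- In (3), $I$ must be well-ordered. A subsequence of $\{w_{n,k}\}_n$ converges to some $w$, and the claim gives $R_kw=w=x^*$.
- In (4), $I$ must be finite, since every infinite linear order contains $\omega$ or $\omega^*$. Then $\|w_{n,k}-u_n\|\le\sqrt{|I|\sigma_n}\to0$, and again $R_kx^*=x^*$.

Finally, we prove necessity. If the condition in (3) or (4) fails, there are infinite sets $A\prec B$ with $A$ of type $\omega^*$. In case (3), $B$ also has type $\omega^*$. Choose inductively integers $0=N_0<N_1<\cdots$ and sets $A_n\subset A$, $B_n\subset B$ of $2^n$ elements each, such that
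$$A_n\cup B_n\subset\{N_{n-1}+1,\dots,N_n\},\qquad A_{n+1}\prec A_n.$$
In case (3), require also $B_{n+1}\prec B_n$. This is possible because, in a set of type $\omega^*$, all but finitely many elements precede any given one. Let $C$ be the unit ball, $u=e_0$ and $l_n\equiv0$, where the vectors $e_i$ are orthonormal. Put $K_k=E$ for all indices not used below.

In case (3), place the fan from $e_0$ to $e_1$ on each $A_n$, and the fan from $e_1$ to $e_0$ on each $B_n$. At step $n$, the block $A_n$ acts first and carries the ray of $e_0$ to the ray of $e_1$, which the older blocks $A_i$ fix. Then $B_n$ carries it back, and the older blocks $B_i$ fix the result.

In case (4), place the fan from $e_0$ to $e_n$ on $A_n$, and the fan from $e_n$ to $e_0$ on $B_n$. Again $A_n$ acts first. By Lemma 2.5(1), the older blocks $A_i$ fix the ray of $e_n$, and the older blocks $B_i$ fix the whole quadrant spanned by $e_0$ and $e_n$.

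In case (2), take a set $B$ of type $\omega^*$, with blocks and fans as in case (3). Replace the blocks $A_n$ by the mapping $Tx=\|x\|e_1$, which is nonexpansive and satisfies $T^n=T$.

In all three cases, Lemma 2.5(3) gives $W_nT^n(re_0)=\chi_nre_0$ for $r\ge0$, where $0<\chi_n<1$ and $\sum(1-\chi_n)<\infty$. Hence $x_{n+1}=\frac12(1+\chi_n)x_n$, and $x^*$ is a positive multiple of $e_0$. In case (2) it is not fixed by $T$. In cases (3) and (4) it violates the last half-space of $A_1$. Since $0\in\Omega$, the data are admissible, and the algorithm fails. □

**Corollary 3.4.** *Let $E$ be infinite-dimensional, and let $\prec$ be any linear order.*

*(1) For $l_n\equiv0$, algorithm (1.2) succeeds for all admissible data if and only if $\sum N_n^{-2}=\infty$. Thus $N_n=\lceil\sqrt{n\log(n+1)}\,\rceil$ is allowed and $N_n=\lceil\sqrt n\,\log(n+1)\rceil$ is not.*

*(2) For $N_n=\lceil n^a\rceil$ and $l_n=n^{-b}$ with $a,b>0$, it succeeds for all admissible data if and only if $a\le1/2$ and $2a<b$.*

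**Corollary 3.5.** *Take $u_n=Res_{H_n}\cdots Res_{H_1}T^ny_n$ in (1.2), with admissible data. The algorithm succeeds if $\dim E<\infty$ or $T=\mathrm{Id}$. In $\ell^2$ it can fail, even for a continuous quasi-nonexpansive mapping $T$.*
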